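# The Critical Radius of Distributionally Robust Nodewise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the Wasserstein ball must be for distributionally robust nodewise regression to produce a clustered similarity graph. Under a multi-factor block model with dimension proportional to sample size, the spectral-norm relaxation of Wang, Xu and Zhou has an explicit critical radius. Above it, spectral clustering labels every variable correctly. Below it, noise dominates the graph, which is quasirandom when the noise variances are equal. The original data-driven radius is subcritical unless the noise is small, and we give a tuning-free replacement. The unrelaxed robust problem remains dominated by noise at every radius of this order.

## 1 Introduction

Variable clustering groups the coordinates of a $d$-dimensional random vector on the basis of $n$ observations. When each group is driven by a few latent factors, a standard approach regresses every variable on all the others, reads the absolute coefficients as edge weights, and partitions the resulting graph. In high dimension, the graph depends heavily on how the regressions are regularized.

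Wang, Xu and Zhou (2022) obtain a regularizer from distributionally robust optimization (DRO). They minimize the worst regression error over a Wasserstein ball of radius $\delta$ around the empirical distribution. They then relax this problem, within a factor of two, to a program that penalizes the spectral norm of $I-B$, where $B$ is the coefficient matrix. The radius comes from a limit theorem with $d$ fixed. Their evidence that the method finds clusters is numerical.

A penalty on $\|I-B\|$ has no evident preference for sparsity, low rank or blocks. We ask for which radii it produces a graph that displays the clusters. Our answer, for $d$ proportional to $n$, has three parts.

- **There is a sharp threshold.** It lies at $\delta=\kappa_*^2d$, where $\kappa_*$ depends only on $d/n$ and two moments of the noise levels. Above it, the unmodified method recovers the partition exactly. Below it, the total edge weight jumps from order $d$ to order $d^{3/2}$. With equal noise variances, the true partition then cuts the same share of the weight as a random one.
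- **The relaxation creates the threshold.** For the exact DRO problem, the noisy behavior persists at every radius proportional to $d$. Two objectives that agree within a factor of two can thus produce a clustered graph and a quasirandom graph from the same data.
- **The radius can be corrected without tuning.** The original prescription is subcritical whenever noise accounts for at least one eighth of each variance. The choice $\delta=(d^2/n)(2+\sqrt{d/n})^2$ works for all our models, and its constant is the smallest with this property.

Section 2 sets out the model and reviews earlier work. Section 3 states the results, and Appendix A proves them.

## 2 Multi-Factor Block Model and Robust Regression

### 2.1 Problem setup

Let $G_1,\dots,G_K$ partition $[d]$. Cluster $k$ has a factor vector $F^k\in\mathbb R^{d_k}$, and
$$X_i=(F^k)^\top\beta_i+U_i,\qquad i\in G_k. \tag{1}$$
This is the model of Ando and Bai (2017) without global factors. We make three assumptions throughout.

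**Assumption 1.** The numbers $K\ge2$ and $d_1,\dots,d_K$ are fixed, $d/n\to\gamma\in(0,\infty)$, and $|G_k|/d\to\pi_k>0$.

**Assumption 2.** The loadings are independent, with $\beta_i\sim\mu_k$ for $i\in G_k$. Each $\mu_k$ is a fixed law with compact support in $\{0<\|\beta\|<1\}$. It gives mass less than $1/2$ to every proper linear subspace.

**Assumption 3.** The factors are independent of the loadings. Their sample covariance converges in probability to a positive definite matrix $\Sigma_F$ with identity diagonal blocks. Given the factors and loadings, the idiosyncratic terms are independent across variables and observations, with $U_i\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i^2=1-\|\beta_i\|^2$.

The subspace condition prevents a cluster from splitting into two smaller ones. The noise variances are unknown and may differ, and factors of different clusters may be strongly correlated. Define
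$$s_1=\lim\frac1d\sum_i\sigma_i,\qquad s_2=\Big(\lim\frac1d\sum_i\sigma_i^2\Big)^{1/2},$$
so that $0<s_1\le s_2<1$.

### 2.2 Robust nodewise regression and spectral clustering

Let $\mathbf X\in\mathbb R^{n\times d}$ be the data with centered and standardized columns. Then $S=\mathbf X^\top\mathbf X/n$ is the sample correlation matrix. Write $\mathbb P_n$ for the empirical law of the rows, $W_2$ for the Wasserstein distance of order two, and $\|\cdot\|$ for the Euclidean or spectral norm. The *exact* and *relaxed* programs of Wang, Xu and Zhou are
$$\min_{\operatorname{diag}B=0}\ \sup_{W_2^2(\mathbb P,\mathbb P_n)\le\delta}\mathbb E_{\mathbb P}\|X-B^\top X\|^2, \tag{2}$$
$$\min_{\operatorname{diag}B=0}\ \frac1{\sqrt n}\|\mathbf X-\mathbf XB\|_F+\sqrt\delta\,\|I-B\|. \tag{3}$$

A minimizer $\hat B$ defines the similarity matrix $C_{ij}=|\hat B_{ij}|+|\hat B_{ji}|$. Put
$$C(\mathcal I,\mathcal J)=\sum_{i\in\mathcal I,\,j\in\mathcal J}C_{ij},\qquad \deg_i=\sum_jC_{ij},\qquad \bar C_{ij}=\frac{C_{ij}}{\sqrt{\deg_i\deg_j}}.$$
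*Spectral clustering* (Ng, Jordan and Weiss, 2001) forms the matrix of the top $K$ eigenvectors of $\bar C$, scales its rows to unit length, and minimizes the $K$-means criterion over these rows.

### 2.3 A review of related guarantees

For independent subspaces, the projection onto the row space of noiseless data is block diagonal (Costeira and Kanade, 1998). We use this fact. For noisy Lasso regression, Soltanolkotabi, Elhamifar and Candès (2014) and Wang and Xu (2016) give sufficient conditions for the absence of false edges. Connectivity within clusters is a separate difficulty, which Wang, Wang and Singh (2016) handle by adding a merging step. These Lasso results allow intersecting subspaces, which we do not. We obtain an exact critical penalty and a spectral gap for the regression graph itself. We know of no earlier recovery theorem for (2) or (3).

The original radius follows the profile inference of Blanchet, Kang and Murthy (2019). For a single response, Aolaritei, Shafiee and Dörfler (2022) compute the error of Wasserstein regression when $d/n$ converges. Stefansson, Vävinggren and Ribeiro (2026) describe its solutions at small and large radii. Neither analysis covers the $d$ coupled regressions considered here.

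Our threshold follows the familiar principle that a penalty should dominate the noise, as for the square-root Lasso (Belloni, Chernozhukov and Wang, 2011). Here the noise is measured by a Max-Cut semidefinite program, whose value for Wigner matrices was studied by Montanari and Sen (2016). To evaluate it we use a variational description of the spectral edge, as in Silverstein and Choi (1995) and Lehner (1999). Collins and Yamagishi (2026) prove related edge bounds by the Gaussian comparison method of our Lemma 2(b).

## 3 The Critical Radius

The radius may depend on the data. We assume that $\sqrt{\delta/d}\to\kappa\in(0,\infty)$ in probability, and define
$$\kappa_*=2\sqrt\gamma\,s_1+\gamma\,\frac{s_1^2}{s_2}. \tag{4}$$
In each theorem, $c>0$ and $\varepsilon_d\to0$ are deterministic. The conclusions hold with probability tending to one, simultaneously for all minimizers.

### 3.1 Exact recovery above the threshold

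**Theorem 1.** *Let $\kappa>\kappa_*$, and let $\hat B$ solve (3).*

*(a) All entries of $C$ are at most $1/(cd)$. For every $k$ and every $i\in G_k$,*
$$\sum_{j\in G_k}C_{ij}\ge c,\qquad \sum_{j\notin G_k}C_{ij}\le\varepsilon_d.$$

*(b) The $K$ largest eigenvalues of $\bar C$ are at least $1-\varepsilon_d$. The others are at most $1-c$.*

*(c) Spectral clustering returns exactly $G_1,\dots,G_K$.*

A deterministic fact explains the value of $\kappa_*$. Let
$$\operatorname{SDP}(S)=\min\{\operatorname{tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq S\}.$$
This is the dual form of the Max-Cut relaxation, which maximizes $\langle S,\cdot\rangle$ over correlation matrices.

**Proposition 1.** *For any nonzero $\mathbf X$, standardized or not, $B=0$ solves (3) if and only if*
$$\operatorname{SDP}(S)\le\operatorname{tr}S+\sqrt{\delta\operatorname{tr}S}.$$

The idiosyncratic part of $S$ has trace $s_2^2d+o(d)$. By Lemma 2, its SDP value is $(s_2+\sqrt\gamma s_1)^2d+o(d)$. So $\kappa_*$ marks the radius at which (3) would return zero on the noise alone. Theorem 1 shows that no larger radius is needed once the factors are present.

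### 3.2 Loss of block structure

**Theorem 2.** *Let $\kappa<\kappa_*$, and let $\hat B$ solve (3).*

*(a) The total weight satisfies $cd^{3/2}\le C([d],[d])\le d^{3/2}/c$.*

*(b) There is $\kappa_0<\kappa_*$, depending only on the model, such that for $\kappa>\kappa_0$ the edges between clusters carry at least a fraction $c$ of the weight.*

*(c) If the $\sigma_i$ are all equal, then for every $\kappa<\kappa_*$ the graph is quasirandom:*
$$\max_{\mathcal I,\mathcal J\subseteq[d]}\left|\frac{C(\mathcal I,\mathcal J)}{C([d],[d])}-\frac{|\mathcal I||\mathcal J|}{d^2}\right|\le\varepsilon_d.$$

Part (b) shows that the threshold for block structure is sharp in every model. In the setting of (c), the true clusters retain a share $\sum_k\pi_k^2+o(1)$ of the weight, as does any other partition with the same sizes.

**Theorem 3.** *Let $\hat B$ solve the exact program (2). For every $\kappa\in(0,\infty)$, the bounds of Theorem 2(a) hold. If the $\sigma_i$ are all equal, the quasirandomness bound of Theorem 2(c) holds as well.*

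The two programs differ at $B=0$. There the exact objective is smooth, so fitting a little noise always pays. The relaxed objective has a corner, which can offset that gain.

### 3.3 Choice of $\delta$

The experiments of Wang, Xu and Zhou use option (b) of the recipe in their Appendix B. It takes $\delta$ to be the $1-\alpha$ quantile of $\sum_{i,j}\zeta_{ij}^2/(4n)$, where the $\zeta_{ij}\sim\mathcal N(0,1+S_{ij}^2)$ are independent given the data. Let $q=\lim\|S\|_F^2/d^2$, which exists in probability and is less than one.

**Corollary 1.** *(a) For every fixed $\alpha\in(0,1)$, this radius has $\kappa=\frac12\sqrt{\gamma(1+q)}$. It is subcritical if and only if*
$$\sqrt{1+q}<4s_1+2\sqrt\gamma\,s_1^2/s_2.$$
*This holds for all $\gamma$ when $s_1^2\ge1/8$, and at any noise level when $\gamma$ is large enough.*

*(b) The radius*
$$\delta^\star=\frac{d^2}{n}\Big(2+\sqrt{d/n}\Big)^2$$
*gives the conclusions of Theorem 1 in every model satisfying Assumptions 1–3. For any fixed $a\in(0,1)$, the radius $a\delta^\star$ gives a quasirandom graph in some such model.*

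## 4 Conclusion

The spectral-norm penalty yields exact variable clustering once the radius exceeds an explicit noise threshold. At this scale, the property belongs to the relaxation and is absent from the robust problem that motivates it.

Theorems 2 and 3 describe the graph. They do not show that every procedure applied to it, or spectral clustering in particular, must fail. Our analysis also keeps the number of factors fixed and excludes factors shared between clusters. The simulations of Wang, Xu and Zhou have a total number of factors comparable to $n$, and the threshold in that regime remains open.

## References

- Ando, T. and Bai, J. (2017). Clustering huge number of financial time series. *JASA* 112.
- Aolaritei, L., Shafiee, S. and Dörfler, F. (2022). Wasserstein distributionally robust estimation in high dimensions. arXiv:2206.13269.
- Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso. *Biometrika* 98.
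- Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56.
- Collins, B. and Yamagishi, Y. (2026). A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.
- Costeira, J. and Kanade, T. (1998). A multibody factorization method for independently moving objects. *IJCV* 29.
- Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5.
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Montanari, A. and Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. *STOC.*
- Ng, A., Jordan, M. and Weiss, Y. (2001). On spectral clustering: analysis and an algorithm. *NIPS.*
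- Silverstein, J. and Choi, S. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Soltanolkotabi, M., Elhamifar, E. and Candès, E. (2014). Robust subspace clustering. *Ann. Statist.* 42.
- Stefansson, E., Vävinggren, D. and Ribeiro, A. (2026). Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449.
- Wang, K., Xu, X. and Zhou, X. Y. (2022). Variable clustering via distributionally robust nodewise regression. arXiv:2212.07944, version of May 2026.
- Wang, Y., Wang, Y.-X. and Singh, A. (2016). Graph connectivity in noisy sparse subspace clustering. *AISTATS.*
- Wang, Y.-X. and Xu, H. (2016). Noisy sparse subspace clustering. *JMLR* 17.
- Watson, G. A. (1992). Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170.

## Appendix A. Proofs of the Theorems

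Implied constants depend only on the model and on $\kappa$. Estimates indexed by variables are uniform in the index.

We use countably many statements that hold with probability tending to one. A diagonal argument gives events of probability tending to one along which each of them eventually holds. We fix an outcome in these events and a minimizer for each $d$, and then argue deterministically. Since these choices are arbitrary, the resulting bounds are uniform.

A *contraction* is a matrix $N$ with $\|N\|\le1$. Expanding the squares shows that it satisfies
$$\|(I-N)e_i\|^2\le2(1-N_{ii}),\qquad \|(I-N)^\top e_i\|^2\le2(1-N_{ii}). \tag{5}$$

### A.1 Separating the factors from the noise

Put $r=\sum_kd_k$, $n'=n-r-1$ and $\Gamma=\operatorname{diag}(\sigma_i^2)$. Let $A\in\mathbb R^{d\times r}$ be the block loading matrix, and let $L=A\Sigma_F^{1/2}$ have rows $l_i^\top$. Let $\Pi$ project onto the column space of $L$, and put $P=I-\Pi$.

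Write $\mathcal V$ for the space of vectors that are constant on each cluster. For a matrix $T$, put $\mathcal E_T(v)=\sum_{i,j}|T_{ij}|(v_i-v_j)^2$.

**Lemma 1.** *We can write $S=\tilde L\tilde L^\top+S_0$, where $\tilde L\in\mathbb R^{d\times r}$, $S_0=Y_0^\top Y_0$ and $Y_0=\Xi\operatorname{diag}(\tilde\sigma_i)/\sqrt{n'}$. Here $\Xi\in\mathbb R^{n'\times d}$ is standard Gaussian and independent of the loadings. Define $\tilde l_i,\tilde\Pi,\tilde P$ from $\tilde L$ as above. Then:*

*(a) $\tilde\sigma_i-\sigma_i=o(1)$ and $\|\tilde l_i-l_i\|=o(1)$.*

*(b) $\|S_0\|\lesssim1$, $(S_0)_{ii}=\sigma_i^2+o(1)$, $\sum_{i\ne j}(S_0)_{ij}^2\gtrsim d$ and $\sum_{i\ne j}(S_0)_{ij}^4\lesssim1$.*

*(c) The eigenvalues of $L^\top L$ and $\tilde L^\top\tilde L$ are of order $d$. The matrix $\Pi$ is block diagonal with entries $O(1/d)$, and $\tilde\Pi-\Pi$ has entries $o(1/d)$.*

*(d) $\sum_{j\ne i}|\Pi_{ij}|\gtrsim1$, and $\mathcal E_\Pi(v)\gtrsim\operatorname{dist}(v,\mathcal V)^2$ for all $v$.*

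*(e) For each $\epsilon>0$, the fraction of indices with $(1+\epsilon)\Pi_{ii}\ge\max_j\Pi_{jj}$ is bounded away from zero.*

*Proof.* Let $\mathbf F$ be the centered factor matrix and $\mathbf U$ the noise matrix. Put $V_1=\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}$. Let $V_2$ be an orthonormal basis for the complement of the constant vector and the columns of $\mathbf F$. Before standardization, the sample covariance is
$$L_1L_1^\top+\mathbf U^\top V_2V_2^\top\mathbf U/n,\qquad L_1=A(\mathbf F^\top\mathbf F/n)^{1/2}+\mathbf U^\top V_1/\sqrt n.$$
The rows of $\mathbf U^\top V_1$ have norm $O(\sqrt{\log d})$, and the sample variances are $1+o(1)$. Taking $\Xi=V_2^\top\mathbf U\Gamma^{-1/2}$ and standardizing proves (a).

Part (b) follows from Gaussian norm and tail bounds, and from Chebyshev's inequality for the two sums.

For $i,j\in G_k$ we have $\Pi_{ij}=\beta_i^\top(\sum_{h\in G_k}\beta_h\beta_h^\top)^{-1}\beta_j$, and all other entries vanish. The law of large numbers and (a) give (c). Moreover, $d\,\Pi_{ii}$ is within $o(1)$ of a fixed positive definite quadratic form in $\beta_i$. Every neighborhood of its maximizer on $\operatorname{supp}\mu_k$ has positive mass, which gives (e).

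By compactness, there is $c>0$ with $\mu_k(|x^\top\beta|\le c)\le1/2-2c$ for all unit $x$. The uniform law of large numbers for slabs shows that each $i\in G_k$ has $|\Pi_{ih}|\gtrsim1/d$ for at least $(1/2+c)|G_k|$ indices $h$. Any $i,j\in G_k$ therefore share order $d$ such indices, and
$$(v_i-v_j)^2\lesssim\sum_h\big\{|\Pi_{ih}|(v_i-v_h)^2+|\Pi_{jh}|(v_j-v_h)^2\big\}.$$
Summing over $i,j\in G_k$ proves (d). ∎

The next lemma identifies the diagonal matrices that dominate the noise. Define
$$\mathcal D=\Big\{\operatorname{diag}\big(\sigma_i^2(a+y_i)\big):\ a,y_i>0,\ \ \frac1a+\frac1{n'}\sum_i\frac1{y_i}\le1\Big\}.$$
This set depends only on the loadings, and its members dominate $\Gamma$.

**Lemma 2.** *(a) $\min_{\Lambda\in\mathcal D}\operatorname{tr}\Lambda/d\to(s_2+\sqrt\gamma s_1)^2=s_2^2+s_2\kappa_*$.*

*(b) If $\Lambda\in\mathcal D$ depends only on the loadings, then $S_0\preceq(1+o(1))\Lambda$.*

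*(c) Let $\Lambda\succeq0$ be diagonal, with arbitrary dependence on the data and $\operatorname{tr}\Lambda\lesssim d$. Suppose that $S_0\preceq\Lambda+E$ with $\|E\|_F^2=o(d)$. Then some $\Lambda'\in\mathcal D$ satisfies $\Lambda'\succeq\Lambda$ and $\operatorname{tr}(\Lambda'-\Lambda)=o(d)$.*

*Proof.* (a) By Cauchy–Schwarz and its equality case, the minimum trace is $\big((\sum\sigma_i^2)^{1/2}+\sum\sigma_i/\sqrt{n'}\big)^2$.

(b) The norm $\|\Xi\Gamma^{1/2}\Lambda^{-1/2}\|$ is the maximum of $u^\top\Xi x$ over $\|u\|=1$ and $\sum(a+y_i)x_i^2\le1$. Compare this process with $\|x\|\zeta^\top u+\xi^\top x$, where $\zeta,\xi$ are independent standard Gaussian vectors. The increment variances of the second process exceed those of the first by
$$(\|x\|-\|x'\|)^2+2(1-u^\top u')(\|x\|\|x'\|-x^\top x')\ge0.$$
The Sudakov–Fernique and Cauchy–Schwarz inequalities give
$$\mathbb E\|\Xi\Gamma^{1/2}\Lambda^{-1/2}\|\le\mathbb E\Big(\frac{\|\zeta\|^2}a+\sum_i\frac{\xi_i^2}{y_i}\Big)^{1/2}\le\sqrt{n'}.$$
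This norm is 1-Lipschitz in $\Xi$. Gaussian concentration and Lemma 1(a) prove (b).

(c) Fix a small $\epsilon>0$ whose reciprocal is an integer. Choose $x_i\in\epsilon\mathbb N$ with $\epsilon\le x_i-\Lambda_{ii}/\sigma_i^2\le2\epsilon$. Put $\theta_i=1/x_i$ if $x_i\le1/\epsilon$, and $\theta_i=0$ otherwise. The hypothesis gives $\Xi^\top\Xi/n'\preceq\operatorname{diag}(x_i)$ on a subspace of codimension $o(d)$. Hence only $o(d)$ eigenvalues of $\Xi\operatorname{diag}(\theta)\Xi^\top/n'$ exceed one.

The $\theta_i$ lie in a fixed finite set. Pass to a subsequence on which their empirical law converges to $\nu$. For deterministic $\theta$, the Marchenko–Pastur theorem (see Silverstein and Choi, 1995) gives a limiting spectral law $\mu_\nu$. Its transform $m(z)=\int(z-x)^{-1}d\mu_\nu(x)$ satisfies
$$z=\frac1{m(z)}+\gamma\int\frac{\theta}{1-\theta m(z)}\,d\nu(\theta),\qquad z\notin\mathbb R. \tag{6}$$

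To allow $\theta$ to depend on $\Xi$, consider the average of $\min\{(\sqrt x-1)_+,1\}$ over the eigenvalues $x$. For fixed $\theta$, it is $O_\epsilon(1/n)$-Lipschitz in $\Xi$ by the Hoffman–Wielandt inequality for singular values. As in Guionnet and Zeitouni (2000), a fixed deviation from its mean has probability at most $2e^{-cn^2}$. There are only $e^{O_\epsilon(d)}$ choices of $\theta$, so the concentration is uniform. It follows that $\mu_\nu$ is supported in $[0,1]$.

On $(1,\infty)$, the function $m$ is continuous and positive, and it vanishes at infinity. It cannot equal $1/\theta$ for an atom $\theta>0$ of $\nu$, because the right side of (6) would be unbounded nearby. Thus $a=m(1+\epsilon)$ satisfies $a\theta<1$ for all atoms, and (6) holds at $z=1+\epsilon$. Since $\sum x_i\lesssim d$, some atom is $\gtrsim1$. So $a\lesssim1$, uniformly in $\epsilon$.

Set $y_i=x_i-a$ when $\theta_i$ is a positive atom of $\nu$, and $y_i=x_i$ otherwise. There are $O(\epsilon d)$ indices of the second kind. They have $y_i\ge\epsilon$, and all but $o(d)$ of them have $y_i>1/\epsilon$. By (6),
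$$\frac1a+\frac1{n'}\sum_i\frac1{y_i}\le1+O(\epsilon).$$
Multiplying $\operatorname{diag}(\sigma_i^2(a+y_i))$ by a suitable factor $1+O(\epsilon)$ gives a member of $\mathcal D$. It dominates $\Lambda$ and has excess trace $O(\epsilon d)$. This construction applies within every subsequence and for every small $\epsilon$, which proves (c). ∎

### A.2 Optimality conditions and proof of Proposition 1

For a contraction $N$ and a diagonal $\Lambda\succeq0$, define
$$\mathcal L(N,\Lambda)=\operatorname{tr}N^\top SN+2\operatorname{tr}\Lambda(I-N),\qquad \operatorname{val}(\Lambda)=\min_{\|N\|\le1}\mathcal L(N,\Lambda).$$
Call $(N,\Lambda)$ *stationary* if some $W\succeq0$ satisfies
$$(S+W)N=\Lambda,\qquad W(I-NN^\top)=0. \tag{7}$$
These are the Karush–Kuhn–Tucker conditions for $\operatorname{val}(\Lambda)$ under the convex constraint $NN^\top\preceq I$. Slater's condition holds, so every $\Lambda$ belongs to a stationary pair.

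**Lemma 3.** *(a) A stationary pair satisfies $\Lambda N=(\Lambda NN^\top\Lambda)^{1/2}$ and $N^\top SN\preceq\Lambda\preceq S+W$. For every contraction $N'$,*
$$\mathcal L(N',\Lambda)\ge\mathcal L(N,\Lambda)+\|\Lambda^{1/2}(N'-N)\|_F^2. \tag{8}$$

*(b) Let $\hat B$ solve (3). Put $t=\|I-\hat B\|$, $N=(I-\hat B)/t$ and $\rho=(\operatorname{tr}N^\top SN)^{1/2}$. If $\rho>0$, then $N$ belongs to a stationary pair with $\operatorname{tr}\Lambda=t(\rho^2+\rho\sqrt\delta)$.*

*Proof.* (a) Put $T=S+W$. The matrix $N^\top\Lambda=N^\top TN$ is positive semidefinite. It therefore equals $\Lambda N$ and has square $\Lambda NN^\top\Lambda$. Also,
$$\Lambda NN^\top\Lambda\preceq\Lambda^2=TNN^\top T\preceq T^2.$$
Operator monotonicity of the square root gives $N^\top TN\preceq\Lambda\preceq T$. By (7),
$$\mathcal L(N',\Lambda)-\operatorname{tr}W(I-N'N'^\top)=\mathcal L(N,\Lambda)+\operatorname{tr}(N'-N)^\top T(N'-N),$$
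which implies (8).

(b) The subdifferential of the spectral norm at $I-\hat B$ consists of the matrices $W_1N$ with $W_1\succeq0$, $\operatorname{tr}W_1=1$ and $W_1(I-NN^\top)=0$ (Watson, 1992). Optimality is equivalent to $SN/\rho+\sqrt\delta\,W_1N$ being diagonal for one such $W_1$. Take $W=\rho\sqrt\delta\,W_1$. The diagonal of $N^\top(S+W)N=N^\top\Lambda$ is that of $\Lambda/t$. This gives $\Lambda\succeq0$ and the trace formula. ∎

At $B=0$, the optimality criterion says that $S+W$ is diagonal for some $W\succeq0$ of trace $\sqrt{\delta\operatorname{tr}S}$. This proves Proposition 1.

We also need a noiseless counterpart of $\operatorname{val}$:
$$\phi_L(\Lambda)=\min_{\|N\|\le1}\big\{\|L^\top N\|_F^2+2\operatorname{tr}\Lambda(I-N)\big\}.$$
It is nondecreasing in $\Lambda$, because $N_{ii}\le1$.

**Lemma 4.** *Uniformly over diagonal $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\lesssim d$, we have $\phi_L(\Lambda)\lesssim1$, $\phi_{\tilde L}(\Lambda)=\phi_L(\Lambda)+o(1)$, and*
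$$\operatorname{val}(\Lambda)\le\operatorname{tr}S_0\tilde P+\phi_L(\Lambda)+o(1). \tag{9}$$

*Proof.* The choices $N=P$ and $N=\tilde P$ bound $\phi_L$ and $\phi_{\tilde L}$. The matrix
$$E=\tilde\Pi\Pi+\tilde PP=I+(\tilde\Pi-\Pi)(2\Pi-I)$$
is a contraction, and $E-I$ has entries $o(1/d)$. Moreover,
$$\tilde L^\top E=\tilde L^\top L(L^\top L)^{-1}L^\top=(I_r+o(1))L^\top.$$
By (5), every contraction $N$ satisfies
$$|(EN)_{ii}-N_{ii}|\le o(1/d)+o(d^{-1/2})\sqrt{1-N_{ii}}\le o(1)\,(1/d+1-N_{ii}).$$
Replacing $N$ by $EN$ gives $\phi_{\tilde L}\le\phi_L+o(1)$. The reverse inequality is symmetric.

Finally, let $N$ attain $\phi_{\tilde L}(\Lambda)$. Then $\|\tilde\Pi N\|_F\lesssim d^{-1/2}$. So $NN^\top-\tilde PNN^\top\tilde P$ has rank at most $2r$ and norm $o(1)$. Hence $\operatorname{tr}N^\top S_0N\le\operatorname{tr}S_0\tilde P+o(1)$, which proves (9). ∎

### A.3 Basic estimates for the relaxed program

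Let $\hat B$ solve (3), and put $\hat H=I-\hat B$. With $t,N,\rho$ as in Lemma 3(b), define
$$\eta=1-1/t\ge0,\qquad M=I-N,\qquad Z=I-NN^\top=M+M^\top-MM^\top.$$
Then $M_{ii}=\eta$ and $0\preceq Z\preceq I$, and
$$\|Me_j\|^2\le2\eta,\qquad Z_{jj}+\|M^\top e_j\|^2=2\eta. \tag{10}$$

Dividing column $j$ of $\tilde P$ by $\tilde P_{jj}=1-O(1/d)$ gives a feasible matrix $I-B$. Therefore
$$t\rho+\sqrt\delta\,t\le\|Y_0\|_F+\sqrt\delta+O(d^{-1/2}), \tag{11}$$
and in particular $t\lesssim1$. For any $B$, Cauchy–Schwarz gives
$$\|Y_0(I-B)\|_F\ge\|Y_0\|_F-\langle S_0,B\rangle/\|Y_0\|_F. \tag{12}$$
Since $t\rho\ge\|Y_0\hat H\|_F$, the last two inequalities imply
$$\langle S_0,\hat B\rangle\ge(s_2\kappa-o(1))\,d(t-1)-O(1). \tag{13}$$

In the other direction, $(\hat B+\hat B^\top)/2+(t-1)I\succeq0$. Pairing this matrix with $\Lambda'-S_0$ shows that
$$\langle S_0,\hat B\rangle\le(t-1)\operatorname{tr}(\Lambda'-S_0)\qquad\text{for all diagonal }\Lambda'\succeq S_0. \tag{14}$$

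Suppose that $t\to1$. Then $\|M\|_F^2=o(d)$ by (10). The bounds (11) and $\rho\ge\|Y_0N\|_F$ give $\rho/\sqrt d\to s_2$. Lemma 3 supplies a stationary pair $(N,\Lambda)$ with
$$\operatorname{tr}\Lambda/d\to\tau:=s_2^2+s_2\kappa,\qquad N^\top S_0N\preceq\Lambda.$$
Since $\|N^\top S_0N-S_0\|_F^2=o(d)$, Lemma 2(c) applies. Thus
$$t\to1\quad\Longrightarrow\quad\text{some }\Lambda'\in\mathcal D\text{ has }\Lambda'\succeq\Lambda\text{ and }\operatorname{tr}\Lambda'/d\to\tau. \tag{15}$$

### A.4 Proof of Theorem 1

The multipliers $\lambda_j=\Lambda_{jj}$ depend on the noise, and we have no constant upper bound for them. We first compare them with multipliers that depend only on the loadings, which shows that $Z$ is close to $\Pi$. We then transfer this conclusion to each row and column of $\hat B$.

**Step 1: size of the coefficients.** Lemma 2(a,b) provides a diagonal $\Lambda'\succeq S_0$ with $\operatorname{tr}(\Lambda'-S_0)=(s_2\kappa_*+o(1))d$. Since $\kappa>\kappa_*$, (13) and (14) give
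$$t-1\lesssim1/d.$$
So (15) applies. By (10), the rows and columns of $M$ and $Z$ have norm $O(d^{-1/2})$, and $\operatorname{tr}Z\lesssim1$. Consequently,
$$\lambda_j\ge\|Y_0Ne_j\|^2\gtrsim1,\qquad \|\tilde L^\top N\|_F^2=\rho^2-\operatorname{tr}S_0+\langle S_0,Z\rangle\lesssim1, \tag{16}$$
where the second bound uses (11).

Symmetry of $\Lambda N$ gives $\lambda_iM_{ij}=\lambda_jM_{ji}$, so $M_{ij}$ and $M_{ji}$ have the same sign. Also, $M+M^\top\succeq0$ has diagonal $2\eta$. Hence
$$|M_{ij}|+|M_{ji}|\le2\eta,\qquad C_{ij}\lesssim1/d. \tag{17}$$

**Step 2: $\|Z-\tilde\Pi\|\to0$.** Fix a rational $\epsilon\in(0,1)$. As a function of the loadings alone, choose $\Lambda_\epsilon$ that maximizes $\phi_L$ to within $\epsilon$ among members of $\mathcal D$ with trace below $(\tau+\epsilon)d$. This set is nonempty by Lemma 2(a). Put $\Lambda_\circ=(1+\epsilon)\Lambda_\epsilon$. By Lemma 2(b), $\Lambda_\circ\succ S_0$. By (15) and monotonicity,
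$$\phi_L(\Lambda)\le\phi_L(\Lambda_\circ)+\epsilon. \tag{18}$$

Let $(N_\circ,\Lambda_\circ)$ be stationary with multiplier $W_\circ$, and put $Z_\circ=I-N_\circ N_\circ^\top$. Lemma 3 gives $W_\circ\succeq\Lambda_\circ-S_0-\tilde L\tilde L^\top$. So $\ker W_\circ$ has dimension at most $r$, and (7) yields $\operatorname{rank}Z_\circ\le r$. Now
$$\operatorname{val}(\Lambda_\circ)=\operatorname{tr}S_0(I-Z_\circ)+\|\tilde L^\top N_\circ\|_F^2+2\operatorname{tr}\Lambda_\circ(I-N_\circ).$$
Comparison with (9) shows that $\|\tilde L^\top N_\circ\|_F\lesssim1$. Therefore $\operatorname{tr}\tilde\Pi Z_\circ\ge r-O(1/d)$, and
$$\|Z_\circ-\tilde\Pi\|_F^2\le2r-2\operatorname{tr}\tilde\Pi Z_\circ=o(1).$$
The formula for $\operatorname{val}(\Lambda_\circ)$ and Lemma 4 now give
$$\operatorname{val}(\Lambda_\circ)\ge\operatorname{tr}S_0\tilde P+\phi_L(\Lambda_\circ)-o(1). \tag{19}$$

Because $N$ has constant diagonal, (9), (18) and (19) imply
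$$\mathcal L(N,\Lambda_\circ)=\operatorname{val}(\Lambda)+2\eta\operatorname{tr}(\Lambda_\circ-\Lambda)\le\operatorname{val}(\Lambda_\circ)+O(\epsilon).$$
By (8), $\|N-N_\circ\|_F^2\lesssim\epsilon$. Hence $\|Z-\tilde\Pi\|\lesssim\sqrt\epsilon$ for large $d$, and $\epsilon$ is arbitrary.

**Step 3: $\|(Z-\Pi)e_j\|=o(d^{-1/2})$.** Since $Z\succeq0$, Step 2 gives
$$\|\tilde PZe_j\|^2\le\|\tilde PZ\tilde P\|\,Z_{jj}=o(1/d). \tag{20}$$

For the other component, put $\Psi=\tilde L^\top\tilde L$, $u_j=\tilde L^\top Ne_j$ and $w_j=\tilde L^\top Ze_j$. From (7), $Z\Lambda=ZSN$, that is,
$$\lambda_jZe_j=Z\tilde Lu_j+ZS_0Ne_j. \tag{21}$$
By (16), $u_j=O(1)$ and $\tilde L^\top Z\tilde L=\Psi+O(1)$. Multiplying (21) and the identity $Ze_j=e_j-Ne_j+NM^\top e_j$ by $\tilde L^\top$ gives
$$\lambda_jw_j=\Psi u_j+O(\sqrt d),\qquad w_j=\tilde l_j-u_j+O(d^{-1/2}). \tag{22}$$
Eliminating $u_j$, we obtain
$$\tilde\Pi Ze_j=\tilde L\Psi^{-1}w_j=\tilde L(\Psi+\lambda_jI)^{-1}\tilde l_j+O(1/d), \tag{23}$$
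with the error measured in Euclidean norm. It remains to show that $\max_j\lambda_j=o(d)$.

Suppose instead that $\lambda_j\ge\epsilon d$ for some $j$, along a subsequence. Coordinate $j$ of (21) reads $\lambda_jZ_{jj}=w_j^\top u_j+O(d^{-1/2})$. By (22), (23) and $\|\Psi\|\le d$,
$$Z_{jj}=w_j^\top\Psi^{-1}w_j+o(1/d)=\|\tilde\Pi Ze_j\|^2+o(1/d)\le\frac{\Pi_{jj}}{(1+\epsilon)^2}+o(1/d).$$
Also $|M_{ji}|\le2\eta\lambda_i/\lambda_j$, and summing over $i$ gives $\|M^\top e_j\|=O_\epsilon(1/d)$. Thus (10) yields
$$2\eta\le(1+\epsilon)^{-2}\max_h\Pi_{hh}+o(1/d).$$

On the other hand, $\operatorname{tr}\Lambda\lesssim d$, so some index $i$ from Lemma 1(e) has $\lambda_i=O_\epsilon(1)$. For this index, (23) gives
$$2\eta\ge Z_{ii}\ge\|\tilde\Pi Ze_i\|^2=\Pi_{ii}+o(1/d)\ge(1+\epsilon)^{-1}\max_h\Pi_{hh}+o(1/d).$$
The two bounds contradict $\max_h\Pi_{hh}\ge r/d$. Hence $\max_j\lambda_j=o(d)$, and (20) and (23) prove the claim.

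**Step 4: edges between clusters.** Fix $k$. Let $J$ be diagonal, with entries $-1$ on $G_k$ and $1$ elsewhere. Put
$$Q=NN^\top,\qquad R=\Lambda N=(\Lambda Q\Lambda)^{1/2},$$
and let primes denote conjugation by $J$. Since $J\Pi J=\Pi$, Step 3 gives $\|(Q-Q')e_j\|=o(d^{-1/2})$. In particular, $\|Q-Q'\|=o(1)$.

For $b>0$, the set $\mathcal I_b=\{i:\lambda_i>b\}$ has size $O(d/b)$. Take a constant $b$ so large that $\sum_{i\in\mathcal I_b}\Pi_{ii}\le1/4$. Splitting a unit vector $x$ over $\mathcal I_b$ and its complement gives
$$1\le b\|\Lambda^{-1}x\|+\|Px\|+1/2.$$
Since $\|Q-P\|=o(1)$, there is $c>0$ with
$$Q+\Lambda^{-2}\succeq cI,\qquad\text{equivalently}\qquad R^2+I\succeq c\Lambda^2. \tag{24}$$

The same holds for $Q'$ and $R'$. Thus $R^2\preceq(1+\epsilon')R'^2+\epsilon'I$ for some $\epsilon'=o(1)$. Operator monotonicity gives $R\preceq\sqrt{1+\epsilon'}\,R'+\sqrt{\epsilon'}\,I$, and likewise with $R$ and $R'$ exchanged. Conjugating by $\Lambda^{-1}$ and using (16), we find
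$$\|(N-N')\Lambda^{-1}\|=o(1).$$
For any fixed $b$, the columns of $N-N'$ outside $\mathcal I_b$ therefore form a matrix of norm $o(1)$. By (10), the remaining columns have total squared norm $O(1/b)$. Hence $\|N-N'\|=o(1)$.

Now put $x=(N-N')e_j$ and $y=(N-N')^\top e_j$. Symmetry of $R-R'$ gives $\Lambda x=\lambda_jy$. Moreover,
$$\xi:=x+Ny=(Q-Q')e_j+(N-N')M'^\top e_j$$
has norm $o(d^{-1/2})$. Multiplying by $\Lambda$ yields $(R+\lambda_jI)y=\Lambda\xi$. By (16) and (24), $\Lambda^2\preceq O(1)(R+\lambda_jI)^2$. So $\|y\|\lesssim\|\xi\|$, and then $\|x\|\lesssim\|\xi\|$.

For $j\in G_k$, the vectors $x$ and $y$ are twice the parts of column $j$ and row $j$ of $N$ that lie outside $G_k$. Therefore
$$\sum_{i\notin G_k}C_{ij}^2=o(1/d),\qquad \sum_{i\notin G_k}C_{ij}=o(1). \tag{25}$$

**Step 5: connectivity and recovery.** For $i\ne j$, the formula $Z=M+M^\top-MM^\top$ gives
$$|Z_{ij}|\le2C_{ij}+(C^2)_{ij}.$$
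The degrees are $O(1)$ by (17). It follows that $\sum_{j\ne i}|Z_{ij}|\lesssim\deg_i$. Using $(v_i-v_j)^2\le2(v_i-v_h)^2+2(v_h-v_j)^2$, we also get $\mathcal E_Z(v)\lesssim\mathcal E_C(v)$.

By Step 3, the rows of $Z-\Pi$ have $\ell_1$ norm $o(1)$. Lemma 1(d) then gives $\deg_i\gtrsim1$. Together with (17) and (25), this proves (a).

Let $C^0$ be the within-cluster part of $C$. The same estimates give
$$\mathcal E_{C^0}(v)\ge c\operatorname{dist}(v,\mathcal V)^2-o(1)\|v\|^2.$$
The left side is invariant under translation by $\mathcal V$, so the error term can be absorbed. Thus the normalized matrix $\bar C^0$ has eigenvalue one with multiplicity $K$, and its other eigenvalues are at most $1-c'$ for some $c'>0$. By (25), the rows of $\bar C-\bar C^0$ have norm $o(d^{-1/2})$. Weyl's inequality proves (b).

The top eigenvectors of $\bar C^0$ can be taken as the columns of a matrix $V^0$ whose row $i\in G_k$ is a positive multiple of $e_k^\top$, of length of order $d^{-1/2}$. Let $V$ contain the top $K$ eigenvectors of $\bar C$. The Davis–Kahan theorem gives $\|V-V^0\Theta\|=o(1)$ for an orthogonal $\Theta$. Since $V=\bar CV(I_K+o(1))$ and the rows of $\bar C^0$ have norm $O(d^{-1/2})$,
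$$e_i^\top V=e_i^\top V^0\Theta+o(d^{-1/2}).$$

After normalization, every row in cluster $k$ is within $o(1)$ of $e_k^\top\Theta$. The optimal $K$-means cost is therefore $o(d)$, so each of these $K$ orthonormal vectors has an optimal center within $o(1)$. Assignment to the nearest center recovers every label. ∎

### A.5 Proof of Theorem 2

**Part (a).** If $t\to1$ along a subsequence, then (15) contradicts Lemma 2(a). Hence $t-1\gtrsim1$, and (13) gives $\langle S_0,\hat B\rangle\gtrsim d$.

Since $t\lesssim1$, we have $\|\hat B\|_F\lesssim\sqrt d$, which gives the upper bound on the weight. For the lower bound, let $\mathcal P$ be any set of off-diagonal positions. Split it according to whether $|(S_0)_{ij}|\le b/\sqrt d$. Cauchy–Schwarz and the fourth-moment bound in Lemma 1(b) give
$$\sum_{\mathcal P}(S_0)_{ij}\hat B_{ij}\le\frac b{\sqrt d}\sum_{\mathcal P}|\hat B_{ij}|+O(d/b). \tag{26}$$
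Take all off-diagonal positions and a large constant $b$.

**Part (b).** Let $s_{1k}=\lim d^{-1}\sum_{i\in G_k}\sigma_i$ and $s_{2k}^2=\lim d^{-1}\sum_{i\in G_k}\sigma_i^2$. Define
$$\kappa_0=\frac1{s_2}\sum_k\big(2\sqrt\gamma\,s_{1k}s_{2k}+\gamma s_{1k}^2\big).$$
Then $\kappa_0<\kappa_*$, because $s_{1k}<s_1$, $s_{2k}<s_2$ and $\sum_ks_{1k}=s_1$.

The proofs of Lemma 2(a,b) and (14) apply to each diagonal block. They bound the within-cluster contribution to $\langle S_0,\hat B\rangle$ by $(s_2\kappa_0+o(1))\,d(t-1)$. If $\kappa>\kappa_0$, then (13) leaves a contribution of order $d$ from positions between clusters. Apply (26) to those positions.

**Part (c).** Write $f_Y(H)=\|YH\|_F+\sqrt\delta\|H\|$. Let $Y$ stack $\tilde L^\top$ on $Y_0$, so that $\hat H$ minimizes $f_Y$ among matrices with unit diagonal. We claim that
$$f_{Y_0}(\hat H)\le f_{Y_0}(H)+o(\sqrt d)\quad\text{whenever }\|H\|\lesssim1\text{ and }H_{ii}=1+o(1). \tag{27}$$
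Indeed, $f_{Y_0}\le f_Y$ and $f_Y(\tilde PH)\le f_{Y_0}(H)+O(1)$. The diagonal of $\tilde PH$ is $1+o(1)$. Rescaling its columns makes it feasible and multiplies the objective by at most $1+o(1)$.

Suppose that $\sigma_i=\sigma$ for all $i$. Define $f$ from $f_{Y_0}$ by replacing $Y_0$ with $\sigma\Xi/\sqrt{n'}$ and $\delta$ with $\kappa^2d$. Then (27) also holds for $f$. Diagonalize $\Xi^\top\Xi$ by a matrix $V=(v_1,\dots,v_d)$ that is Haar distributed on $SO(d)$ and independent of the eigenvalues, using extra randomness if necessary. Put $H(h)=V\operatorname{diag}(h)V^\top$.

Let $h^*$ minimize $f(H(h))$ over $h\ge0$ with $\sum h_j=d$. We may choose it as a function of the eigenvalues, and comparison with $H=I$ gives $\|h^*\|_\infty\lesssim1$. Concentration on the sphere gives $H(h^*)_{ii}=1+o(1)$. Since $f(H(h^*))\ge\kappa\sqrt d$, inequality (27) yields $f(\hat H)\le(1+o(1))f(H(h^*))$.

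Now set $h_j=\|\hat H^\top v_j\|$. Replacing $\hat H$ by $H(h)$ preserves the residual norm and does not increase the spectral norm. By homogeneity,
$$\frac{\sum_jh_j}d\,f(H(h^*))\le f(H(h))\le f(\hat H). \tag{28}$$
Thus $\sum h_j\le d+o(d)$. Since $\operatorname{tr}\hat H=d$,
$$\|\hat H-H(h)\|_F^2=2\sum_jh_j(h_j-v_j^\top\hat Hv_j)\le2\|\hat H\|\Big(\sum_jh_j-d\Big)=o(d). \tag{29}$$

For a fixed bounded $h$ and fixed sets $\mathcal I,\mathcal J$, consider
$$\Phi(V)=d^{-3/2}\sum_{i\in\mathcal I,\ j\in\mathcal J,\ i\ne j}|H(h)_{ij}|.$$
It is $O(d^{-1/2})$-Lipschitz in Frobenius norm. An $\ell$-Lipschitz function on $SO(d)$ deviates from its mean by $\epsilon$ with probability at most $2e^{-cd\epsilon^2/\ell^2}$ (Meckes, 2019, Chapter 5). Here this bound is $2e^{-c'\epsilon^2d^2}$.

Changing $h$ by $\epsilon$ in the supremum norm changes $\Phi$ by at most $\epsilon$. A union bound over an $\epsilon$-net and the $4^d$ pairs of sets makes the concentration uniform in $h,\mathcal I,\mathcal J$. By symmetry, $\mathbb E|H(h)_{ij}|$ has one value $a(h)=O(d^{-1/2})$ for all $i\ne j$. With (29), this gives
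$$C(\mathcal I,\mathcal J)=2a(h)|\mathcal I||\mathcal J|+o(d^{3/2})$$
uniformly. Divide by the total weight and use (a). ∎

### A.6 Proof of Theorem 3

Put $\psi_\omega(x)=\omega x/(\omega-x)$ and
$$g_Y(H)^2=\inf_{\omega>\|H\|^2}\big\{\omega\delta+\operatorname{tr}\big[Y^\top Y\,\psi_\omega(HH^\top)\big]\big\}. \tag{30}$$
When $Y^\top Y=S$, this is the objective of (2) at $B=I-H$, by the duality calculation in Appendix A.2 of Wang, Xu and Zhou (2022). Strong duality for one quadratic constraint (the S-lemma) gives
$$g_Y(H)=\max_{\|\Delta\|_F^2\le\delta}\|(Y+\Delta)H\|_F. \tag{31}$$
Let $\hat H=I-\hat B$, where $\hat B$ now solves (2). Since $\sqrt\delta\|H\|\le g_Y(H)$ and $g_Y(I)=\|Y\|_F+\sqrt\delta$, we have $\|\hat H\|\lesssim1$.

Inequality (27) holds with $g$ in place of $f$. Indeed, (30) gives $g_{Y_0}\le g_Y$. After padding $Y_0$ with zero rows, we have
$$(Y+\Delta)\tilde PH=(Y_0+\Delta\tilde P)H-Y_0\tilde\Pi H.$$
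So $g_Y(\tilde PH)\le g_{Y_0}(H)+O(1)$, and the columns can be rescaled as before.

Let $E$ be the off-diagonal part of $S_0$. Take $H=I-\epsilon E$ and $\omega=1+\|Y_0\|_F/\sqrt\delta$ in (30). Here $\|E\|\lesssim1$, $\omega-1$ is of order one, and $\psi_\omega'(1)\ge1$. For small $\epsilon$, Taylor expansion gives
$$g_{Y_0}(H)^2\le(\|Y_0\|_F+\sqrt\delta)^2-2\epsilon\|E\|_F^2+O(\epsilon^2d).$$
Since $\|E\|_F^2\gtrsim d$, a small fixed $\epsilon$ and (27) yield
$$\Big(1+\frac{\sqrt\delta}{\|Y_0\|_F}\Big)\|Y_0\hat H\|_F\le g_{Y_0}(\hat H)\le(1-c)\big(\|Y_0\|_F+\sqrt\delta\big).$$
The first inequality takes $\Delta$ proportional to $Y_0$ in (31). By (12), $\langle S_0,\hat B\rangle\gtrsim d$. The bounds on the total weight follow from (26) and $\|\hat H\|\lesssim1$.

The proof of Theorem 2(c) now applies with $g$ in place of $f$, once we check the second inequality in (28). By convexity of $\psi_\omega$ and Jensen's inequality,
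$$v_j^\top\psi_\omega(\hat H\hat H^\top)v_j\ge\psi_\omega(h_j^2)\qquad\text{for all }\omega>\|\hat H\|^2.$$
Substituting in (30) gives $g(H(h))\le g(\hat H)$, as required. ∎

### A.7 Proof of Corollary 1

Lemma 1 gives $\|S-LL^\top\|_F=o(d)$, and $L^\top L/d$ converges by the law of large numbers. Hence $q$ exists and $q\le(1-s_2^2)^2<1$.

Given the data, $\sum\zeta_{ij}^2/(4n)$ has mean $(d^2+\|S\|_F^2)/(4n)$ and variance $O(1)$. Every fixed quantile, divided by $d$, therefore tends to $\gamma(1+q)/4$. Comparison with (4) proves (a).

The radius $\delta^\star$ has $\kappa=2\sqrt\gamma+\gamma$, which exceeds $\kappa_*$ because $s_1\le s_2<1$. With equal noise levels $\sigma$, we have $\kappa_*=\sigma(2\sqrt\gamma+\gamma)$. If $\sigma^2>a$, then Theorem 2(c) applies to $a\delta^\star$. This proves (b). ∎
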